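# Drift-controlled stochastic differential games have exact, well-posed pseudo-extensive forms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a stochastic differential game in weak formulation whose players control a bounded drift of a Brownian state and condition on the past of that state. Every such game is shown to have an exact representation as a well-posed pseudo-extensive form in continuous time. One lottery is drawn at the root. Every strategy profile, measurable or not and without delay or inertia, then induces exactly one outcome in every scenario and after every history. The state may have a finite lifetime in exceptional scenarios, but under each Borel profile it almost surely lives forever and has the Girsanov law. Expected payoffs and Nash equilibria in Borel strategies are therefore preserved. For controlled diffusions with bounded Lipschitz coefficients and a uniform rank condition, an exact well-posed model exists if and only if actions leave the covariance unchanged and move the drift only within its range.

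## Introduction

The rules of a game ought to determine what happens once chance has made its draw and every player has picked a strategy. In continuous time they may fail to do so: a strategy profile can be compatible with several plays, or with none ([20]). Alós-Ferrer and Ritzberger describe the extensive forms that are free of this defect ([2]). Rapsch calls them *well-posed* and extends the theory to games in which an initial lottery selects an exogenous scenario ([15]). This accommodates general noise when action takes place in well-ordered time. Stochastic differential games, a principal motivation, are left to an approximation theory, and the thesis [16] treats them within a relaxed model. The present paper asks whether they have a well-posed form *exactly*, with no limit procedure and no restriction on the speed of reaction.

Consider a state governed by
$$dX_t=b(t,X,a_t)\,dt+dB_t,$$
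where the action profile $a_t$ is a function of the past of $X$. If the scenario is the path of $B$, outcomes need not exist or be unique. For bounded Markov feedback they are unique outside a null set depending on the strategies ([6]). For path-dependent feedback even this is false, by Tsirelson's example ([23]). The usual remedies restrict strategies, by inertia, delay or related conditions ([1, 4, 5, 12, 21]). The *weak formulation* (e.g. [9, 19]) admits all Borel strategies and assigns a law to each profile by Girsanov's theorem. However, it does not say what outcome a profile produces in a given scenario.

The central result, Theorem 2.1, reconciles the two approaches. It provides one non-anticipative map turning a scenario and a requested drift path into a state path. Against every feedback and in every scenario, the closed loop has exactly one solution. For every Borel feedback whose Girsanov exponential is a martingale, that solution has the Girsanov law. Games with bounded controlled drift thereby obtain a well-posed pseudo-extensive form with the right payoffs. Under public observation of the state, the continuation payoffs are also right, outside a negligible set of histories (Theorem 3.3). For bounded Lipschitz coefficients satisfying a uniform rank condition, Theorem 3.5 shows that drift control of Girsanov type is the only case in which such a model exists.

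The idea is to move inertia from the players to the state. The state follows a Lipschitz drift rule which it revises only at isolated times. The rule in force is generally not the requested drift. It is selected at random, in such a way that an observer of the state sees exactly the requested law.

In discrete time, the analogous result is the classical conversion of a behaviour strategy of nature into a mixed strategy ([3]). In continuous time, the closest precedents known to the author concern *germ couplings*. Brownian motions with different constant drifts can be made to coincide for a positive time ([7]), even simultaneously for all constant drifts ([10]), and [11] characterises when two laws can be so coupled. Well-posedness calls for such a coupling after every history, for all controls at once, and without knowledge of their future. That inertia yields unique closed-loop solutions is known ([4, 13]). The difficulty is to combine it with the exact law. The origins of individual devices are indicated where they appear.

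Three qualifications apply. First, agents react instantaneously to the state, but actions, including their own, are observed at best with a lag. The form is accordingly a *pseudo*-extensive form in the terminology of [15]. Second, revisions may accumulate in finite time, in which case the state is sent to a cemetery. This has probability zero under each Borel profile. Third, outcomes exist for all profiles, but expected payoffs are considered only for Borel ones.

Section 1 contains the construction, Section 2 the central theorem, and Section 3 the application to games. All proofs are in the appendix.

## Notation

- $\mathbb N=\{0,1,\dots\}$ and $\mathbb N^*=\mathbb N\setminus\{0\}$. A *step function* is right-continuous and piecewise constant, with finitely many jumps on compact intervals.
- $\mathcal C$ is the space of continuous paths $\mathbb R_+\to\mathbb R^d$ starting at $0$, with canonical process $X$ and Wiener measure $Q$. Under $Q_{t,x}$, the path equals $x$ on $[0,t]$ and has Brownian increments afterwards.
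- $\mathbb X^n$ is the set of maps $\mathbb R_+\to\mathbb R^n\cup\{\partial\}$ that are $\mathbb R^n$-valued and continuous on an interval containing $0$, and equal to $\partial$ elsewhere.
- $\mathcal H$ is the set of all maps $\mathbb R_+\to\mathbb R^d$, measurable or not.
- $\lambda$ is the product Lebesgue measure on $(0,1)^{\mathbb N}$.
- A map $\varphi$ between path spaces is *non-anticipative* iff $\varphi(x)_t$ depends only on $x|_{[0,t]}$. It is *strictly non-anticipative* iff $\varphi(x)_t$ depends only on $x|_{[0,t)}$.
- A non-anticipative map $\varphi$ on $\mathbb X^n$ is called *Borel* iff $(t,x)\mapsto\varphi(x)_t$ is Borel on $\mathbb R_+\times C(\mathbb R_+,\mathbb R^n)$.

## 1 Inertial implementation of a drift

In this section, the Girsanov density of a requested drift is cut into countably many layers. Between isolated times, each layer evolves as the density of an explicit Lipschitz drift. Mass passes between layers in one direction only.

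### 1.1 Preliminaries: Feedbacks and the weak formulation

**Definition 1.1.** A *feedback* is a non-anticipative map $f\colon\mathbb X^d\to\mathcal H$. It is *admissible after* $(t,x)\in\mathbb R_+\times\mathcal C$ iff it is Borel, $f(X)$ is $Q_{t,x}$-almost surely locally square-integrable on $[t,\infty)$, and
$$Z^f_{t,T}=\exp\Big(\int_t^Tf(X)_r\cdot dX_r-\frac12\int_t^T|f(X)_r|^2\,dr\Big),\qquad T\ge t,$$
is a $Q_{t,x}$-martingale. In that case, $Q^f_{t,x}$ denotes the law on $\mathcal C$ with this density process. For $t=0$, we say *admissible* and write $Q^f$.

By Girsanov's theorem, $Q^f$ is the law of a weak solution of $dX_t=f(X)_t\,dt+dB_t$. Bounded Borel feedbacks, such as Tsirelson's, are admissible after every $(t,x)$. See [17] for the standard stochastic calculus used below.

### 1.2 Predictors

Let $h\in\mathcal H$. Let $\mathbb T(h)$ be the interval of all $t\ge0$ such that $h|_{[0,t)}$ is Lebesgue measurable and square-integrable. The following objects are defined for $t\in\mathbb T(h)$, $k\in\mathbb N^*$ and $m\in\mathbb Z$.

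Let $h^k_t=0$ for $t<2^{-k}$. If $n2^{-k}\le t<(n+1)2^{-k}$ with $n\ge1$, let $h^k_t$ be the average of $h$ over $[(n-1)2^{-k},n2^{-k})$. Put
$$E_k(t)=2^{-k}+\int_0^t\sup_{i\ge k}|h^i_r-h_r|^2\,dr,\qquad m_k(t)=\lfloor\log_2E_k(t)\rfloor,$$
$$J_m(t)=\max\big(\{1\}\cup\{i\mid E_i(t)\ge2^m\}\big),\qquad v^k_t=h_t^{J_{m_k(t)}(t)}.$$
Thus, indices whose accumulated errors have the same dyadic size all use the finest average in their group.

**Lemma 1.2.** Let $T\in\mathbb T(h)$. Then $E_k(T)$ is finite and decreases to $0$. On $[0,T]$, we have $J_{m_k(t)}(t)\ge k$, and $t\mapsto h_t^{J_m(t)}$ and $v^k$ are step functions vanishing at $0$.

A *schedule* is a non-increasing right-continuous map $j\colon\mathbb R_+\to\mathbb N^*$. Integers are regarded as constant schedules. For $x\in\mathcal C$, let
$$\ell^j_t=\int_0^tv^{j(r)}_r\cdot dx_r-\frac12\int_0^t|v_r^{j(r)}|^2\,dr,$$
where the first integral is a finite sum. With suprema over all $r\le t$ and all schedules $j\ge k$, let
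$$L_k(t)=\sup\,(\ell^k_r-\ell^j_r),\qquad S_k(t)=\sup\,|\ell^k_r-\ell^j_r|.$$

**Definition 1.3.** The triple $(t,h,x)$ is *regular* iff $t\in\mathbb T(h)$ and $S_k(t)\to0$ as $k\to\infty$.

For given $(h,x)$, the regular times form an interval containing $0$. The next lemma is the main probabilistic estimate.

**Lemma 1.4.** Let $(t_0,\bar h,\bar x)$ be regular, and let $f$ be admissible after $(t_0,\bar x)$ with $f(\bar x)=\bar h$ on $[0,t_0)$. Then, $Q_{t_0,\bar x}$-almost surely, for all $T\ge t_0$ the triple $(T,f(X),X)$ is regular and
$$\ell^k_T-\ell^k_{t_0}\longrightarrow\log Z^f_{t_0,T}.$$

Backward averages are used by Nutz ([14]) to approximate stochastic integrals in probability. Here, almost sure convergence is needed, uniformly over schedules. This is the purpose of the grouping.

### 1.3 Layers

At regular times $t$, define
$$\gamma_k(t)=2^{-k}\big(\lfloor2^kL_k(t)\rfloor+4\big),\qquad Y^k_t=\exp\big(\ell^k_t-\gamma_k(t)\big),\qquad Z_t=\exp\big(\lim_k\ell^k_t\big).$$
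Further, let $Y^0=0$, $v^0=0$ and $\gamma_0=0$.

**Lemma 1.5.** Let $(T,h,x)$ be regular. On $[0,T]$, the following statements hold for all $k\ge1$.

1. $\gamma_k$ is a finite non-decreasing step function. In particular, $Y^k_t\le Y^k_{t-}$.
2. $Y^k_t\ge\exp(2^{-k})\,Y^{k-1}_t$.
3. $Z_t$ exists in $(0,\infty)$, $Z_0=1$, and both $Y^k_t$ and $Y^k_{t-}$ increase to $Z_t$ as $k\to\infty$.

Hence, the *layers* $B^k_t=(Y^{k-1}_t,Y^k_t]$ partition $(0,Z_t)$. Denote their lengths by $M^k_t>0$. Exhausting a density from below is a classical coupling device ([22]), and $L_k$ is a last-passage functional of the kind known from queues in series ([8]).

### 1.4 Revisions

Fix $u\in(0,1)^{\mathbb N}$, $h\in\mathcal H$ and $x\in\mathcal C$. Let $\Lambda_k(t)=(v^k_t,\gamma_k(t),v^{k-1}_t,\gamma_{k-1}(t))$. We define *revision times* $\tau_n$ and *levels* $k_n$.

Let $\tau_0=0$, and let $k_0$ be given by $u_0\in B^{k_0}_0$. Suppose that $\tau_n<\infty$ and $k_n=k$. Let $\tau_{n+1}$ be the first regular time $t>\tau_n$ with $\Lambda_k(t)\ne\Lambda_k(\tau_n)$. If there is no such time, all further revision times are $\infty$. If there is one, there is a first one, because $\Lambda_k$ is a step function. In that case, with $t=\tau_{n+1}$, define $k_{n+1}$ by
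$$Y^{k-1}_{t-}+u_{n+1}M^k_{t-}\in B^{k_{n+1}}_t.$$
By Lemma 1.5, $k_{n+1}$ exists and $k_{n+1}\ge k_n$.

Each revision installs a *rule* $\rho_n$. Write $\tau=\tau_n$, $k=k_n$, $v=v^k_\tau$ and $v'=v^{k-1}_\tau$. If $k=1$, let $\rho_n(t,z)=v$. Otherwise, let
$$\rho_n(t,z)=v+\frac{v-v'}{\exp\big(g_n(t,z)\vee2^{-k}\big)-1},$$
$$g_n(t,z)=\log\frac{Y^k_\tau}{Y^{k-1}_\tau}+(v-v')\cdot(z-x_\tau)-\frac{|v|^2-|v'|^2}2\,(t-\tau).$$
Each rule is bounded and Lipschitz, and $\rho_0=0$. Up to the truncation, $\rho_n$ is the drift of a drifting Brownian motion conditioned to avoid a moving hyperplane. Such processes appear in the intertwinings of Rogers and Pitman ([18]).

For $\tau_n\le t<\tau_{n+1}$, let $\kappa_t=k_n$ and $\theta_t=\rho_n(t,x_t)$. If $t$ is moreover regular, let
$$D_t=\frac{M^{k_n}_t}{M^{k_n}_{\tau_n}}\ \prod_{i<n}\frac{M^{k_i}_{\tau_{i+1}-}}{M^{k_i}_{\tau_i}}.$$
For $t\ge\sup_n\tau_n$, let $\kappa_t=\infty$ and $D_t=0$.

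Every quantity introduced for time $t$, including regularity, uses only $u$, $h|_{[0,t)}$ and $x|_{[0,t]}$. Consequently:

**(L)** If $h=h'$ on $[0,t)$ and $x=x'$ on $[0,t]$, then $(u,h,x)$ and $(u,h',x')$ have the same revisions in $[0,t]$, with the same levels and rules.

The weight $D_t$ will turn out to be the Girsanov density of the applied drift $\theta$. Its average over $u$ can be computed path by path.

**Lemma 1.6.** If $(T,h,x)$ is regular, then $\int D_T\,d\lambda=Z_T$.

## 2 Well-posedness and exactness

So far, revisions have been computed along a given path. They are now used to generate the path.

### 2.1 Definition: The closed loop

Let $\Omega=\mathcal C\times(0,1)^{\mathbb N}$, with its Borel $\sigma$-algebra and $\mathbb P=Q\otimes\lambda$. Fix a scenario $\omega=(\beta,u)$ and a feedback $f$.

Let $x^0=\beta$. Given $x^{n-1}\in\mathcal C$, compute $\tau_n$ and $\rho_n$ for $(u,f(x^{n-1}),x^{n-1})$. If $\tau_n=\infty$, let $x^n=x^{n-1}$. Otherwise, let $x^n=x^{n-1}$ on $[0,\tau_n]$, and continue it by the unique solution of
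$$x^n_t=x^n_{\tau_n}+\beta_t-\beta_{\tau_n}+\int_{\tau_n}^t\rho_n(r,x^n_r)\,dr.$$
By (L), passing from $x^{n-1}$ to $x^n$ does not alter the revisions $0,\dots,n$. Hence, the $\tau_n$ increase strictly as long as they are finite.

Let $\zeta=\lim_n\tau_n$. Define $\chi^f(\omega)\in\mathbb X^d$ to equal $x^n$ up to time $\tau_{n+1}$, for each $n$, and to equal $\partial$ on $[\zeta,\infty)$. Regarding $h\in\mathcal H$ as a constant feedback, let
$$\Phi(\omega,h)=\chi^h(\omega).$$
The map $\Phi$ depends on nothing but the dimension $d$.

**Theorem 2.1.** The following statements hold.

1. *(Causality)* $\Phi(\beta,u,h)|_{[0,t]}$ depends only on $\beta|_{[0,t]}$, $u$ and $h|_{[0,t)}$.
2. *(Consistency)* Let $f,f'$ be feedbacks and $x=\chi^f(\omega)$. If $f(x)=f'(x)$ on $[0,t)$, then $\chi^{f'}(\omega)=x$ on $[0,t]$.
3. *(Well-posedness)* For every $\omega\in\Omega$ and every feedback $f$, the equation
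$$x=\Phi(\omega,f(x))$$
has exactly one solution in $\mathbb X^d$, namely $\chi^f(\omega)$.
4. *(Exactness)* If $f$ is admissible, then $\chi^f$ is measurable, $\zeta=\infty$ almost surely, and $\chi^f$ has law $Q^f$ under $\mathbb P$.

There is no exceptional set in Parts 1 to 3. There is also no conflict with Tsirelson's example. The process $\chi^f-\int_0^\cdot f(\chi^f)_r\,dr$ is a Brownian motion in the filtration of $\chi^f$, but in general it is not $\beta$.

### 2.2 Beliefs

Dynamic rationality requires a belief about the scenario against which all continuation strategies can be evaluated. For regular $(t,h,x)$, define a probability measure $\mathbb P_{t,h,x}$ on $\Omega$ in two steps. First, draw $u$ from $D_t\,d\lambda/Z_t$, which is a probability measure by Lemma 1.6. Second, let $\beta=x-\int_0^\cdot\theta_r\,dr$ on $[0,t]$ and continue $\beta$ with independent Brownian increments.

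**Theorem 2.2.**

1. Let $(t,h,x)$ be regular, and let $f$ be admissible after $(t,x)$ with $f(x)=h$ on $[0,t)$. Then $\chi^f$ has law $Q^f_{t,x}$ under $\mathbb P_{t,h,x}$.
2. Let $f,f'$ be admissible. For $Q^{f'}$-almost every $x$, the triple $(t,f(x),x)$ is regular for all $t$.
3. Let $f$ be admissible and $t\ge0$. Then $\mathbb P_{t,f(\chi^f),\chi^f}$ is a version of the conditional law of $\omega$ given $\chi^f|_{[0,t]}$ under $\mathbb P$.

## 3 Games in pseudo-extensive form

In this section, the preceding results are expressed in terms of trees and choices. It is then determined how far they extend.

### 3.1 Preliminaries: Pseudo-extensive forms

We use the classical pseudo-extensive forms of [15, Subsection 1.2], which go back to [2]. Nodes are subsets of an outcome set $W$. They form a rooted tree under inclusion, whose maximal chains correspond to the outcomes. Non-terminal nodes are *moves*.

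Each agent has a set of *choices*, which are non-empty unions of nodes. A choice $c$ is *available* at a move $\mathfrak n$ iff, for some node $\mathfrak m\subseteq c$, $\mathfrak n$ is the smallest node containing $\mathfrak m$ and not contained in $c$. The set $P(c)$ of these moves must be non-empty and is called an *information set*. An agent is *active* where one of its choices is available. The axioms are as follows.

- (E1) If $c,c'$ belong to one agent and $P(c)\cap P(c')\neq\emptyset$, then $P(c)=P(c')$, and $c,c'$ are equal or disjoint.
- (E2) Any profile of available choices of the agents active at $\mathfrak n$ has a common element in $\mathfrak n$.
- (E3) Any two disjoint nodes lie in disjoint choices of one agent.
- (E4) If an agent is active at $\mathfrak n$, every node $\mathfrak m\subsetneq\mathfrak n$ lies in one of its choices available at $\mathfrak n$.

A *strategy* selects an available choice at each of the agent's information sets. A *history* $\mathfrak h$ is a non-empty, non-maximal, upward closed chain. An outcome $w\in\bigcap\mathfrak h$ is *compatible* with a profile, given $\mathfrak h$, iff it lies in all choices prescribed at the moves $\mathfrak n$ with $w\in\mathfrak n\subseteq\bigcap\mathfrak h$.

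The form is *well-posed* iff three conditions hold for every history $\mathfrak h$. Each profile has exactly one compatible outcome. The choices prescribed along that outcome exclude all other elements of $\bigcap\mathfrak h$. Each element of $\bigcap\mathfrak h$ is compatible with some profile. This is the notion of [15, Subsection 3.2], with the second condition read within $\bigcap\mathfrak h$, as is necessary when the past is imperfectly observed.

### 3.2 State maps

Let $I$ be a non-empty finite set of players. Let $A=\prod_{i\in I}A^i$, where each $A^i$ is a standard Borel space with at least two points.

**Definition 3.1.** Let $\Omega'$ be a set with at least two points. A *state map* is a map $\Psi\colon\Omega'\times A^{\mathbb R_+}\to\mathbb X^n$ that is strictly non-anticipative in its second argument. It is *well-posed* iff, for every $\omega\in\Omega'$ and every non-anticipative $s\colon\mathbb X^n\to A^{\mathbb R_+}$, the equation $a=s(\Psi(\omega,a))$ has exactly one solution $a^s(\omega)$.

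Suppose that at time $t$ player $i$ observes $O^i_t(x)$, an arbitrary function of the past state $x|_{[0,t]}$. This includes public and private monitoring. The *induced form* is defined as follows.

The outcome set is $W=\Omega'\times A^{\mathbb R_+}$. The nodes are $W$, the singletons, and the sets
$$\mathfrak n_t(\omega,a)=\{(\omega,a')\mid a'=a\text{ on }[0,t)\},\qquad t\ge0.$$
An additional agent, the lottery, has the choices $\{\omega\}\times A^{\mathbb R_+}$. The choices of player $i$ are the non-empty sets
$$c^i(t,o,\alpha)=\{(\omega,a)\mid O^i_t(\Psi(\omega,a))=o,\ a^i_t=\alpha\}.$$
The subtrees following the root are the scenario-wise trees of [15]. The lottery is made an explicit move because a controlled state mixes exogenous and endogenous information.

**Proposition 3.2.** The induced form is a pseudo-extensive form. The strategies of player $i$ are all assignments of an action $s^i_t(o)\in A^i$ to the attainable pairs $(t,o)$. If $\Psi$ is well-posed, so is the induced form. The converse holds if all players observe the whole past of the state.

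A profile, extended to unattainable observations, is identified with the non-anticipative map $s(x)_t=(s^i_t(O^i_t(x)))_{i\in I}$.

The tree contains chains without a maximum. By the classification in [15, Subsection 3.2], no form on it that satisfies the stronger separation axiom of extensive forms is well-posed. The prefix "pseudo" therefore cannot be removed on this tree.

### 3.3 Drift-controlled games and equilibrium

A *drift-controlled game* consists of $I$, $A$ and observations as above, with $n=d$, together with a drift and payoffs.

The drift $b\colon\mathbb R_+\times\mathbb X^d\times A\to\mathbb R^d$ is bounded, non-anticipative in the path, and jointly Borel when restricted to continuous paths. A profile $s$ induces the feedback $f_s(x)_t=b(t,x,s(x)_t)$. Similarly, an action path $a$ induces $f_a(x)_t=b(t,x,a_t)$.

The payoffs $\pi^i\colon\mathbb X^d\times A^{\mathbb R_+}\to\mathbb R$ are bounded, and $x\mapsto\pi^i(x,s(x))$ is Borel on $\mathcal C$ for every Borel profile $s$. In the weak formulation, such a profile gives player $i$ the payoff $\int\pi^i(x,s(x))\,Q^{f_s}(dx)$.

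**Theorem 3.3.** Given a drift-controlled game, let $\Psi(\omega,a)=\chi^{f_a}(\omega)$ for $\omega\in\Omega$. In the induced form, let the lottery have law $\mathbb P$, and give player $i$ the utility $\pi^i(\Psi(\omega,a),a)$.

1. The state map $\Psi$ and the induced pseudo-extensive form are well-posed.
2. Under every Borel profile $s$, the state has law $Q^{f_s}$. Expected payoffs and Nash equilibria in Borel strategies are therefore those of the weak formulation.
3. Suppose that all players observe the whole past of the state. Let $s$ be Borel and $(t,f_s(x),x)$ be regular. At the information set of $x|_{[0,t]}$, let the players believe that past actions were $s(x)|_{[0,t)}$ and that $\omega$ has law $\mathbb P_{t,f_s(x),x}$. Then every Borel profile $s'$ agreeing with $s$ before time $t$ has the continuation payoffs
$$\int\pi^i(x',s'(x'))\,Q^{f_{s'}}_{t,x}(dx'),\qquad i\in I.$$

Thus, at a regular information set, a Borel deviation is profitable iff it is profitable in the continuation game of the weak formulation. By Theorem 2.2, the beliefs obey Bayes' rule, and almost surely only regular information sets are visited, also under Borel deviations.

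**Remark 3.4.** Private randomisation is added by enlarging the scenario with independent signals and applying the theorem for each of their values. Players may also observe all actions with a fixed lag $\delta>0$. Given $x$, a profile then determines the actions recursively on intervals of length $\delta$, so it again reduces to a non-anticipative function of $x$.

### 3.4 General controlled diffusions

Let $b\colon\mathbb R^n\times A\to\mathbb R^n$ and $\sigma\colon\mathbb R^n\times A\to\mathbb R^{n\times d}$ be bounded, Borel, and Lipschitz in the first argument. Let $\Sigma=\sigma\sigma^\top$. We impose the *uniform rank condition*: for some $\alpha_0\in A$, the non-zero eigenvalues of $\Sigma(y,\alpha_0)$ are bounded away from zero, uniformly in $y$.

A well-posed state map on a probability space is *exact from* $y\in\mathbb R^n$ iff the following holds for every Borel non-anticipative $s$. The path $\xi=\Psi(\cdot,a^s(\cdot))$ is measurable, almost surely has infinite lifetime and starts at $y$, and its law solves the martingale problem with drift $b(\xi_t,s(\xi)_t)$ and covariance $\Sigma(\xi_t,s(\xi)_t)$.

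**Theorem 3.5.** Under these assumptions, the following statements are equivalent.

1. For every $y\in\mathbb R^n$, some probability space carries a well-posed state map that is exact from $y$.
2. For all $y\in\mathbb R^n$ and $\alpha\in A$,
$$\Sigma(y,\alpha)=\Sigma(y,\alpha_0),\qquad b(y,\alpha)-b(y,\alpha_0)\in\operatorname{im}\Sigma(y,\alpha_0).$$

The obstruction is the one that prevents germ couplings in [11]. If Statement 2 fails, an action can be read off an arbitrarily short piece of the state path, and a strategy can make that reading self-fulfilling.

### 3.5 Discussion on lags and additive noise

The map $\Phi$ has no reaction lag common to all controls, and the drift it applies can be very large. Neither feature can be avoided.

**Proposition 3.6.** Let $n=d=1$, $A=[-1,1]$, $b(y,\alpha)=\alpha$ and $\sigma=1$. Let $\Psi$ be well-posed and exact from $0$.

1. For $\delta>0$, every event on which $\Psi(\omega,a)|_{[0,\delta]}$ does not depend on $a$ is null.
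2. With $\xi^0=\Psi(\cdot,0)$ and $\xi^1=\Psi(\cdot,1_{(0,\infty)})$, the variable $\sup_{0<t\le1}|\xi^1_t-\xi^0_t|/t$ is not integrable.

Part 1 rules out a positive reaction lag, even one depending on the scenario. Part 2 rules out the additive model, and every other model that adds a uniformly bounded drift to a common noise path.

## Conclusion

For games with a bounded controlled drift, the weak formulation is the strategic form, in Borel strategies, of a well-posed game on the full tree of continuous-time action paths. The familiar failure of outcome generation comes from identifying the scenario with the driving Brownian motion. It disappears under a different coupling of the same laws. For controlled volatility, under the assumptions of Theorem 3.5, no coupling helps, and approximation or a restriction of strategies remains necessary.

Two questions are not settled here: whether the cemetery can be dispensed with for bounded drifts, and what the corresponding classification is for controlled jump processes.

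## Appendix A. Proofs

### A.1 Section 1

**Proof of Lemma 1.2.** For $t\ge2^{-k}$, the averaging interval of $h^k_t$ has length $2^{-k}$ and lies in $[t-2^{1-k},t]$. Hence, $h^k\to h$ almost everywhere on $[0,T]$, by Lebesgue's differentiation theorem. Moreover, $\sup_k|h^k|$ is bounded there by a multiple of the Hardy–Littlewood maximal function of $h1_{[0,T)}$, which is square-integrable. Dominated convergence gives the first claim.

Each $E_k$ is continuous, positive and non-decreasing in $t$. Thus $m_k$ and $J_m$ are right-continuous, non-decreasing and bounded on $[0,T]$, so they are step functions. Each $h^k$ is a step function vanishing at $0$. Finally, $E_k(t)\ge2^{m_k(t)}$ gives $J_{m_k(t)}(t)\ge k$. ∎

**Lemma A.1.** Let $f$ be a Borel feedback. All objects of Section 1, computed for $(u,f(x),x)$, are Borel functions of $(t,u,x)$ on Borel domains. The paths $x^n$ and the coordinates of $\chi^f$ are Borel in $\omega$. These statements hold jointly in any additional Borel parameter of $f$.

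**Proof.** For the objects up to $v^k$, use Fubini's theorem. The integral of a step function against $x$ is the limit of its dyadic Riemann sums, so each $\ell^j$ is Borel. Further, $\ell^j_r$ is continuous in $r$ and in the jump times of $j$. The suprema defining $L_k(t)$ and $S_k(t)$ can therefore be restricted to rational jump times and to rational multiples $r$ of $t$.

Hence, regularity is a Borel condition, and the supremum $t^*$ of the regular times is Borel. By right-continuity of $\Lambda_k$, the time $\tau_{n+1}$ is the infimum of those $t\in\mathbb Q\cup\{t^*\}$ that satisfy its defining condition. The rest follows by induction on $n$, since the rules have finitely many Borel parameters and Picard iteration preserves measurability. ∎

Borel non-anticipative processes on $\mathcal C$ are progressively measurable, and by (L) the revision times are stopping times. This is used below without further mention.

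**Proof of Lemma 1.4.** It suffices to treat a fixed $T>t_0$, uniformly on $[t_0,T]$. Write $h=f(X)$ and work under $Q_{t_0,\bar x}$. Let
$$w^m_r=h_r^{J_m(r)}-h_r,\qquad N^m_t=\int_{t_0}^tw^m_r\cdot dX_r.$$
Then $\langle N^m\rangle_T\le E_1(T)<\infty$ almost surely.

(Ad oscillations): For $m\le0$, let $G_m$ be the event that on some subinterval of $[t_0,T]$ the bracket $\langle N^m\rangle$ grows by at most $\delta=2^{m+1}$, while the increment of $N^m$ exceeds $\varepsilon=2^{m/4}$ in absolute value.

Represent $N^m$ as a time-changed Brownian motion. On $G_m\cap\{E_1(T)\le R\}$, there is an interval $[i\delta,(i+2)\delta]$, with integer $0\le i\le R/\delta$, on which that Brownian motion deviates by more than $\varepsilon/2$ from its value at $i\delta$. The exponential maximal inequality gives
$$Q_{t_0,\bar x}\big(G_m\cap\{E_1(T)\le R\}\big)\le2\,(R2^{-m-1}+1)\exp\big(-2^{-m/2}/32\big).$$
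This is summable over $m\le0$, for every $R$. By the Borel–Cantelli lemma, almost surely there is $m^*\le0$ such that no $G_m$ with $m\le m^*$ occurs.

(Ad schedules): Take $k$ so large that $m_k(T)\le m^*$. Let $j\ge k$ be any schedule and $t\in[t_0,T]$. As $j$ is non-increasing, $r\mapsto E_{j(r)}(r)$ is non-decreasing. Hence, the sets
$$\Delta_m=\{r\in[t_0,t)\mid m_{j(r)}(r)=m\}$$
are intervals. Only finitely many are non-empty, and these have $m\le m_k(T)$. On $\Delta_m$ we have $v_r^{j(r)}-h_r=w^m_r$.

For $r'\le r$ in $\Delta_m$, Lemma 1.2 gives $J_m(r')\ge j(r')\ge j(r)$. Therefore,
$$\int_{\Delta_m\cap[0,r]}|w^m_{r'}|^2\,dr'\le E_{j(r)}(r)<2^{m+1}.$$
It follows that $\int_{\Delta_m}|w^m|^2\,dr\le2^{m+1}$. Since $G_m$ does not occur, the increment of $N^m$ over $\Delta_m$ is at most $2^{m/4}$ in absolute value.

Outside a single null set, the pathwise integrals of the countably many step processes $h^{J_m}$ agree with their Itô integrals on all intervals. Thus,
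$$\ell^j_t-\ell^j_{t_0}-\log Z^f_{t_0,t}=\sum_m\Big(\int_{\Delta_m}dN^m-\int_{\Delta_m}h\cdot w^m\,dr-\frac12\int_{\Delta_m}|w^m|^2\,dr\Big).$$
Uniformly in $j$ and $t$, the absolute value of this expression is at most
$$\varepsilon_k=\sum_{m\le m_k(T)}\big(2^{m/4}+\|h\|_{L^2[0,T]}\,2^{(m+1)/2}+2^m\big).$$
Since $m_k(T)\to-\infty$, we have $\varepsilon_k\to0$. The constant schedule $j=k$ gives the asserted limit. Moreover, $S_k(T)\le S_k(t_0)+2\varepsilon_k\to0$. ∎

**Proof of Lemma 1.5.** (Ad 1): Let $n\ge k$, and let $j\ge k$ be a schedule. We have $\ell^j-\ell^{j\wedge n}=\ell^{j\vee n}-\ell^n$, which is bounded by $S_n(T)$ in absolute value. So $L_k$ is the uniform limit, as $n\to\infty$, of the corresponding suprema over schedules with values in $\{k,\dots,n\}$.

For such schedules, $\ell^j$ is obtained by concatenating at most $n$ increments of the continuous functions $\ell^k,\dots,\ell^n$. These $\ell^j$ form a bounded equicontinuous family. Thus $L_k$ is finite and continuous. It is also non-negative and non-decreasing, which proves the claim.

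(Ad 2): The case $k=1$ is trivial. Let $k\ge2$, $r\le t$, and let $j\ge k$ be a schedule. Define the schedule $j'$ to equal $j$ before $r$ and $k$ from $r$ on. Then
$$\ell^{k-1}_t-\ell^{j'}_t=\ell^{k-1}_t-\ell^k_t+\ell^k_r-\ell^j_r.$$
Taking suprema gives $L_{k-1}(t)\ge\ell^{k-1}_t-\ell^k_t+L_k(t)$. Also, $\gamma_{k-1}\ge L_{k-1}+6\cdot2^{-k}$ and $\gamma_k\le L_k+4\cdot2^{-k}$. Hence,
$$\log Y^k_t-\log Y^{k-1}_t=\ell^k_t-\ell^{k-1}_t+\gamma_{k-1}(t)-\gamma_k(t)\ge2^{1-k}.$$

(Ad 3): For $n\ge k$, we have $|\ell^n-\ell^k|\le S_k(T)$. Further, $0\le\gamma_k\le S_k(T)+4\cdot2^{-k}$. So $\ell^k$ converges uniformly and $\gamma_k\to0$ uniformly. Since $\ell^k$ is continuous and $\ell^k_0=0$, the claim follows using Part 2. ∎

**Proof of Lemma 1.6.** Fix $K\in\mathbb N^*$. We show that
$$(\ast)\qquad\int D_t\,1\{\kappa_t=k\}\,d\lambda=M^k_t,\qquad k\le K,\ t\le T.$$
Let $0=r_0<\dots<r_p\le T$ consist of $0$ and the jump times of $\Lambda_1,\dots,\Lambda_K$. At $t=0$, $(\ast)$ holds by the definition of $k_0$.

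Levels never decrease, and a level $k\le K$ can be revised only at the times $r_i$. Hence, from $r_i$ until just before the next such time, the event $\{\kappa_t=k\}$ does not change, and on it $D_t=D_{r_i}M^k_t/M^k_{r_i}$. So $(\ast)$ extends from $r_i$ to that interval.

Now let $t=r_{i+1}$ and $l\le K$. On $\{\kappa_{t-}=l\}$ we have $D_t=D_{t-}$, and the integral of $D_t$ over this event is $M^l_{t-}$.

Suppose first that $\Lambda_l$ jumps at $t$. Split the event according to the index $n$ of the last revision before $t$. Each part, and the weight on it, depends only on $u_0,\dots,u_n$. Integrating over $u_{n+1}$ shows that the fraction
$$|B^l_{t-}\cap B^k_t|\,/\,M^l_{t-}$$
of the weight passes to level $k$, where $|\cdot|$ denotes length. If $\Lambda_l$ does not jump at $t$, the level is unchanged and $B^l_{t-}=B^l_t$, so the same formula holds. Therefore, for $k\le K$,
$$\int D_t\,1\{\kappa_t=k\}\,d\lambda=\sum_{l\le K}|B^l_{t-}\cap B^k_t|=\big|(0,Y^K_{t-}]\cap B^k_t\big|=M^k_t,$$
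because $Y^k_t\le Y^k_{t-}\le Y^K_{t-}$.

This proves $(\ast)$ by induction. As $K$ is arbitrary and $D_T=0$ on $\{\kappa_T=\infty\}$, summation over $k$ gives the claim. ∎

### A.2 Section 2

**Proof of Theorem 2.1.** (Ad 1 and 2): Let $x=\chi^f(\beta,u)$. Suppose that $\beta'=\beta$ on $[0,t]$ and $f'(x)=f(x)$ on $[0,t)$. Use primes for the recursion defining $\chi^{f'}(\beta',u)$. We show by induction that $x^n=x'^n$ on $[0,t]$, and that $\tau_n=\tau'_n$ if one of these times is at most $t$.

This is clear for $n=0$. Suppose that it holds for $n-1$, and let $r=\tau_n\wedge\tau'_n$. If $r>t$, step $n$ changes neither path on $[0,t]$. If $r\le t$, then $x=x^{n-1}=x'^{n-1}$ on $[0,r]$. Hence,
$$f(x^{n-1})=f(x)=f'(x)=f'(x'^{n-1})\quad\text{on }[0,r).$$
By (L), $\tau_n=\tau'_n$ and $\rho_n=\rho'_n$. Uniqueness for Lipschitz equations gives $x^n=x'^n$ on $[0,t]$, which completes the induction.

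Either $\tau_n,\tau'_n>t$ for some $n$, or all revision times agree and $\zeta=\zeta'\le t$. In both cases, $\chi^{f'}(\beta',u)=x$ on $[0,t]$. Taking constant feedbacks gives Part 1, and taking $\beta'=\beta$ gives Part 2.

(Ad 3): Let $x=\chi^f(\omega)$ and $h=f(x)$. The feedback $f$ and the constant feedback $h$ agree at $x$. By Part 2, $\Phi(\omega,h)=x$.

Conversely, let $x=\Phi(\omega,h)$ with $h=f(x)$. Then $h$ and $f$ agree at $x=\chi^h(\omega)$. By Part 2, $\chi^f(\omega)=x$.

(Ad 4): Measurability is Lemma A.1. The rest is the case $t=0$ of Theorem 2.2, Part 1, proved next, because $D_0=Z_0=1$ and hence $\mathbb P_{0,h,x}=\mathbb P$. ∎

**Proof of Theorem 2.2.** (Ad 1): Denote the given triple by $(t_0,\bar h,\bar x)$, and write $\bar{\mathbb P}=\mathbb P_{t_0,\bar h,\bar x}$ and $\bar Q=Q_{t_0,\bar x}$. Fix $T>t_0$. Inside $\bar Q$-integrals, the objects of Section 1 are computed for $(u,f(X),X)$.

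Fix $u$ with $D_{t_0}>0$. Then $(u,\bar h,\bar x)$ has a last revision in $[0,t_0]$, of index $n_0$, say. Under $\bar{\mathbb P}(\cdot\mid u)$, we have $\beta=\bar x-\int_0^\cdot\theta_r\,dr$ on $[0,t_0]$. By (L) and uniqueness for Lipschitz equations, the recursion reproduces $\bar x$ from each of these revisions to the next. Thus $x^n=\bar x$ on $[0,t_0]$ for all $n\ge n_0$.

For such $n$, the path $x^n$ solves
$$dx_t=d\beta_t+\theta^n_t(x)\,dt,\qquad t\ge t_0.$$
Here $\theta^n_t(x)$ equals $\theta_t$ before $\tau_n$ and $\rho_n(t,x_t)$ from $\tau_n$ on, computed for $(u,f(x),x)$. This functional is progressively measurable, and for every $x\in\mathcal C$ it is bounded in $t$.

Hence, the law of $x^n|_{[0,T]}$ has the $\bar Q$-density
$$\mathcal E^n=\exp\Big(\int_{t_0}^T\theta^n_r\cdot dX_r-\frac12\int_{t_0}^T|\theta^n_r|^2\,dr\Big).$$
To see this, switch the drift off when $\int_{t_0}^\cdot|\theta^n_r|^2\,dr$ reaches $R$. Novikov's criterion and Girsanov's theorem give the formula on the set of paths with $\int_{t_0}^T|\theta^n_r|^2\,dr<R$. These sets exhaust $\mathcal C$ as $R\to\infty$.

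By Lemma 1.4, $T$ is $\bar Q$-almost surely regular. Consider the part of $[\tau_i,\tau_{i+1})$ lying in $[t_0,T]$, and let $k,v,v'$ be the data of the rule $\rho_i$. There $\Lambda_k$ is constant, so
$$dY^k=Y^kv\cdot dX,\qquad dY^{k-1}=Y^{k-1}v'\cdot dX.$$
If $k\ge2$, then $g_i(t,X_t)=\log(Y^k_t/Y^{k-1}_t)\ge2^{-k}$ by Lemma 1.5, so the truncation is inactive. For every $k\ge1$, we obtain
$$\theta_t=\frac{Y^k_tv-Y^{k-1}_tv'}{M^k_t},\qquad dM^k_t=M^k_t\,\theta_t\cdot dX_t.$$
Itô's formula for $\log M^k$, applied on the successive intervals, yields $\mathcal E^n=D_T/D_{t_0}$ almost surely on $\{\tau_{n+1}>T\}$.

If the revision time $\tau_{n+1}$ computed along $x^n$ exceeds $T$, then $\chi^f=x^n$ on $[0,T]$. Let $G$ be a Borel set of continuous paths on $[0,T]$. Letting $n\to\infty$, monotone convergence gives
$$(\dagger)\qquad\bar{\mathbb P}\big(\zeta>T,\ \chi^f|_{[0,T]}\in G\ \big|\ u\big)=\frac1{D_{t_0}}\int1_G\,D_T\,d\bar Q.$$
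Integrate $(\dagger)$ against $D_{t_0}\,d\lambda/Z_{t_0}$, noting that $D_T=0$ whenever $D_{t_0}=0$. Fubini's theorem and Lemmata 1.6 and 1.4 give
$$\bar{\mathbb P}\big(\zeta>T,\ \chi^f|_{[0,T]}\in G\big)=\int1_G\,\frac{Z_T}{Z_{t_0}}\,d\bar Q=\int1_G\,Z^f_{t_0,T}\,d\bar Q.$$
By admissibility, the right-hand side has total mass one. As $T$ is arbitrary, $\zeta=\infty$ almost surely, and $\chi^f$ has law $Q^f_{t_0,\bar x}$.

(Ad 2): By Lemma 1.4, the set of $x$ for which $(T,f(x),x)$ is not regular is $Q$-null. It depends only on $x|_{[0,T]}$, so it is $Q^{f'}$-null. Take the union over $T\in\mathbb N$.

(Ad 3): By $(\dagger)$ with $t_0=0$, the pair $(u,\chi^f|_{[0,t]})$ has density $D_t$ with respect to $\lambda\otimes Q$. By Lemma 1.6, the conditional law of $u$ given the path is $D_t\,d\lambda/Z_t$. Given both, $\beta=\chi^f-\int_0^\cdot\theta_r\,dr$ on $[0,t]$. The later increments of $\beta$ are independent of $(u,\beta|_{[0,t]})$, which determines $\chi^f|_{[0,t]}$ by the proof of Theorem 2.1. This is the definition of the belief. ∎

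### A.3 Section 3

**Proof of Proposition 3.2.** Any two nodes are nested or disjoint, and every chain has non-empty intersection. So the maximal chains are exactly the families of all nodes containing a given outcome.

The choices of the lottery are available at the root only. Let $c=c^i(t,o,\alpha)$ and $w\in c$. The observation at time $t$ depends only on $\omega$ and $a|_{[0,t)}$, and $A^i$ has at least two points. Hence, $\mathfrak n_r(w)\subseteq c$ iff $r>t$. It follows that
$$P(c)=\{\mathfrak n_t(\omega,a)\mid O^i_t(\Psi(\omega,a))=o\}.$$

(Ad axioms): This formula gives (E1) and the description of strategies. Axiom (E2) holds because $A$ is a product. A node strictly below the root fixes $\omega$, and a node strictly below $\mathfrak n_t(\omega,a)$ fixes the action at time $t$. This gives (E4).

For (E3), nodes in different scenarios are separated by the lottery. If two disjoint nodes lie in one scenario, there is $t$ such that both fix the actions on $[0,t]$ and they differ in $a^i_t$, for some $i$. They then lie in choices of $i$ at time $t$ with different actions, and these choices are disjoint.

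(Ad well-posedness): For a history $\mathfrak h$, the set $\bigcap\mathfrak h$ is the root, a node $\mathfrak n_t(\omega,\bar a)$, or a singleton. The last case is trivial. The first reduces to the second, since the lottery's strategy selects $\omega$.

In the second case, given a profile $s$, let $\tilde s(x)_r=\bar a_r$ for $r<t$, and $\tilde s(x)_r=s(x)_r$ for $r\ge t$. The compatible outcomes are exactly the pairs $(\omega,a)$ with $a=\tilde s(\Psi(\omega,a))$. If $\Psi$ is well-posed, there is exactly one. The choices prescribed along it fix every action from time $t$ on, so they exclude all other elements of $\bigcap\mathfrak h$. Every element $(\omega,a)$ of $\bigcap\mathfrak h$ is compatible with the profile that plays $a$ regardless of observations.

For the converse, under full observation of the state every non-anticipative $s$ defines a profile. Apply well-posedness of the form at the nodes $\mathfrak n_0(\omega,a)$. ∎

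**Proof of Theorem 3.3.** (Ad 1): If $a=a'$ on $[0,t)$, then $f_a(x)=f_{a'}(x)$ on $[0,t)$ for every $x$. By consistency (Theorem 2.1, Part 2), $\Psi$ is strictly non-anticipative.

Let $s$ be non-anticipative, $x=\chi^{f_s}(\omega)$ and $a=s(x)$. Then $f_a(x)=f_s(x)$. By consistency, $\Psi(\omega,a)=x$, so $a=s(\Psi(\omega,a))$.

Conversely, let $a=s(x)$ with $x=\Psi(\omega,a)=\chi^{f_a}(\omega)$. Again $f_a(x)=f_s(x)$, so $x=\chi^{f_s}(\omega)$. Thus $a^s(\omega)=s(\chi^{f_s}(\omega))$ is the only solution. Now apply Proposition 3.2.

(Ad 2): The state under $s$ is $\chi^{f_s}$, and $f_s$ is bounded and Borel. Apply Theorem 2.1, Part 4.

(Ad 3): We have $f_{s'}(x)=f_s(x)$ on $[0,t)$. By Theorem 2.2, $\chi^{f_{s'}}$ has law $Q^{f_{s'}}_{t,x}$ under the belief. In particular, it almost surely extends $x|_{[0,t]}$, and $a^{s'}$ extends $s(x)|_{[0,t)}$. So the belief is concentrated on the information set, and $(\omega,a^{s'}(\omega))$ is the outcome induced by $s'$ from the believed move. The formula follows. ∎

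**Proof of Theorem 3.5.** (Ad 2 ⇒ 1): Let $\Gamma^p(x)$ be the continuous Euler approximation with mesh $2^{-p}$ of
$$d\xi_t=b(\xi_t,\alpha_0)\,dt+\sigma(\xi_t,\alpha_0)\,dx_t,\qquad\xi_0=y.$$
It is defined pathwise and non-anticipatively, by freezing the coefficients at the last grid point. Let $\Gamma(x)_t=\lim_p\Gamma^p(x)_t$ if $x_t\neq\partial$ and the convergence is uniform on $[0,t]$. Otherwise, let $\Gamma(x)_t=\partial$. Then $\Gamma\colon\mathbb X^d\to\mathbb X^n$ is non-anticipative and Borel.

On compact intervals, the Euler scheme has uniform $L^2(Q)$-error $O(2^{-p/2})$. By the Borel–Cantelli lemma, $\Gamma(X)$ is $Q$-almost surely the strong solution.

With $^+$ denoting the Moore–Penrose inverse, let
$$\eta(z,\alpha)=\sigma(z,\alpha_0)^+\big(b(z,\alpha)-b(z,\alpha_0)\big),\qquad\eta(\partial,\alpha)=0.$$
This function is Borel, and it is bounded by the uniform rank condition. Let $\Psi_0$ be the state map of Theorem 3.3 for the drift $\eta(\Gamma(x)_t,\alpha)$, and let $\Psi=\Gamma\circ\Psi_0$. If $s$ is non-anticipative, so is $s\circ\Gamma$. Hence, $\Psi$ is a well-posed state map.

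For Borel $s$, the feedback $f(x)_t=\eta(\Gamma(x)_t,s(\Gamma(x))_t)$ is bounded. It is Borel because, where $\Gamma(x)_t\ne\partial$, the strategy may be evaluated at the continuous path $\Gamma(x)_{\cdot\wedge t}$. The resulting state has the law of $\xi=\Gamma(X)$ under $Q^f$.

This measure is locally equivalent to $Q$, and $B=X-\int_0^\cdot f(X)_r\,dr$ is a Brownian motion under it. By Statement 2 and $\operatorname{im}\sigma=\operatorname{im}\Sigma$,
$$d\xi_t=b(\xi_t,s(\xi)_t)\,dt+\sigma(\xi_t,\alpha_0)\,dB_t.$$
Since $\Sigma$ does not depend on the action, $\Psi$ is exact from $y$.

(Ad 1 ⇒ 2): Suppose that Statement 2 fails, and let $\xi$ denote the canonical process. If $\Sigma(y,\alpha)\ne\Sigma(y,\alpha_0)$ for some pair $(y,\alpha)$, fix such a pair and let $V$ be the quadratic variation matrix of $\xi$.

Otherwise, let $\Pi(z)$ be the orthogonal projection onto $\ker\Sigma(z,\alpha_0)$. It is continuous in $z$ by the uniform rank condition. Fix $(y,\alpha)$ with $\Pi(y)(b(y,\alpha)-b(y,\alpha_0))\neq0$, and let $V=\int_0^\cdot\Pi(\xi_r)\,d\xi_r$.

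Suppose that $\Psi$ is well-posed and exact from $y$. Let $a^0\equiv\alpha_0$, and let $a^1$ equal $\alpha_0$ at time $0$ and $\alpha$ afterwards. For $e=0,1$, let $R^e$ be the law of $\Psi(\cdot,a^e)$.

By exactness and continuity of the coefficients, $V_t/t$ converges $R^e$-almost surely to a constant $c_e$ as $t\downarrow0$, and $c_0\neq c_1$. In the first case, these constants are the two covariances at $y$. In the second, the martingale part of $V$ vanishes, and they are the two projected drifts.

Under both laws, $V_t$ is the limit in probability of the same Riemann sums. Hence, there are Borel functions $\varphi_p$ of $\xi|_{[0,1/p]}$ converging to $c_e$ in $R^e$-probability, for both $e$. After passing to a subsequence, both convergences are almost sure.

Let $G$ be the set of paths with positive lifetime along which $\varphi_p\to c_1$. Membership in $G$ is determined by any initial segment of positive length. Therefore,
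$$s(x)_t=\begin{cases}\alpha,&t>0\text{ and }x\in G,\\ \alpha_0,&\text{otherwise,}\end{cases}$$
is non-anticipative and Borel. For almost every $\omega$, both $a^0$ and $a^1$ solve $a=s(\Psi(\omega,a))$. This contradicts well-posedness. ∎

**Proof of Proposition 3.6.** (Ad 1): Let $F$ be such an event, and let $\nu$ be the law of the common path on $[0,\delta]$, restricted to $F$. By exactness, $\nu\le Q^a$ on $[0,\delta]$ for every Borel action path $a$.

Take for $a^p$, $p\in\mathbb N$, the Rademacher functions on $[0,\delta]$. Then $\nu$ has a $Q$-density bounded by
$$\inf_p\exp\Big(\int_0^\delta a^p_r\,dX_r-\frac\delta2\Big).$$
The integrals are independent centred Gaussian variables of variance $\delta$. So the infimum vanishes almost surely, and $F$ is null.

(Ad 2): Fix $\omega$. If $\xi^0(\omega)$ and $\xi^1(\omega)$ agreed on no interval $[0,\varepsilon]$ with $\varepsilon>0$, the non-anticipative map
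$$s(x)_t=1\{t>0,\ x=\xi^1(\omega)\text{ on }[0,t]\}$$
would have the two outcomes $0$ and $1_{(0,\infty)}$. Hence, $(\xi^1_t-\xi^0_t)/t\to0$ almost surely as $t\downarrow0$. By exactness, this quotient has expectation $1$ for every $t>0$. By dominated convergence, it has no integrable bound. ∎
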